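# Maxbias rankings of robust regression estimates under different regressor distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berrendero and Zamar (2001) found numerically that the distribution of the regressors changes the maximum biases of robust regression estimates but not their order. We determine how far this invariance extends. Fix a contamination fraction $\varepsilon<1/2$ and a continuous, symmetric, strictly unimodal error density whose characteristic function has no zeros, and consider the S-estimates with breakdown point $1/2$. For any two regressor distributions with finite maxbias, elliptical or not, either the maxbiases are proportional over the whole class, or every pair of rankings is realized by suitable estimates. The Gaussian ranking of the class survives only if some linear combination of the regressors is exactly normal. Finitely many spherical distributions with finite maxbias and unimodal marginals of different shapes can be assigned arbitrary rankings. We also find the supremum, over all regressor distributions, of the ratio of the maxbiases of two such estimates. For normal errors this explains the numerical finding. Finally, an efficient $\tau$-estimate that is worse than its initial S-estimate for every $\varepsilon$ at the Gaussian model is better for every $\varepsilon$, by any prescribed factor, under suitable spherical regressors.

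*AMS 2000 subject classification.* 62F35.
*Key words and phrases.* Robust regression, maxbias ranking, non-elliptical regressors, S-estimates, $\tau$-estimates.

## 1. Introduction

Robust estimates have been compared by their maximum asymptotic bias since Huber (1964). In regression, Martin, Yohai and Zamar (1989) obtained the maxbias of the S-estimates of Rousseeuw and Yohai (1984) and showed that a jump score function is minimax. Yohai and Zamar (1993) extended the minimax property to residual admissible estimates. Berrendero, Mendes and Tyler (2007) compared S-, $\tau$-, MM- and CM-estimates and proved dominance results at the Gaussian model. Ando and Kimura (2015) gave maxbias bounds over larger neighborhoods.

The value of a Gaussian comparison depends on whether it carries over to other distributions of the regressors, or **x**-configurations. Berrendero and Zamar (2001), hereafter BZ, derived a maxbias formula for arbitrary configurations. They evaluated it for three S-estimates with breakdown point $1/2$ under Student, chi-square and polynomial regressors. The curves moved considerably while their order stayed the same. BZ took this as evidence that the Gaussian ranking holds under other configurations as well.

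Their observation suggests two questions:

(i) Which pairs of configurations rank all these S-estimates in the same way?

(ii) Which pairs of these estimates are ranked in the same way by all configurations?

We answer both, for a fixed contamination fraction $\varepsilon$ and the error distributions described in Section 2. We know of no earlier answer to either.

The answer to (i) is a dichotomy. Either the change of configuration multiplies all the maxbiases by one constant, or the two rankings are unrelated. In the second case, given any two orderings of $n$ objects, there are $n$ estimates which the first configuration puts in the first order and the second configuration in the second. Independent Student or chi-square regressors, compared with Gaussian ones, fall in the second case. For spherical configurations with unimodal marginals, the same freedom holds for any finite number of configurations at once. This is reminiscent of Saari's (1989) results on election rankings, although the arguments are different.

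For (ii), we view a score function as a randomized test of a zero shift. One estimate is at least as good as another under all configurations exactly when its test is uniformly at least as powerful. We also obtain the worst possible ratio of the two maxbiases, in the spirit of the efficiency bound of Hodges and Lehmann (1956). With normal errors, the three estimates chosen by BZ happen to be ordered by power. No configuration could have changed their order.

The theorems of BZ are not affected by these results, and their formula is our starting point. What fails is the extrapolation from their examples, and it can fail for standard estimates and entire curves. We construct spherical regressors under which the comparison between a $\tau$-estimate and its initial S-estimate, shown in their Figure 1(a), is reversed by an arbitrary factor for all $\varepsilon$ simultaneously.

Section 2 sets up the notation and Section 3 states the dichotomy. Gaussian and spherical regressors are treated in Section 4, question (ii) in Section 5 and $\tau$-estimates in Section 6. Section 7 discusses the scope of the results. The proofs are in the Appendix.

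## 2. Notation and background

Let $H_0$ be the distribution of $(y,\mathbf x)$ in the model
$$y=\alpha_0+\boldsymbol\theta_0'\mathbf x+\sigma_0u,$$
where $\mathbf x\in\mathbb R^p$ has distribution $G$ and is independent of $u$. The maxbias of a slope functional $\mathbf T$ is the supremum of
$$\{[\mathbf T(H)-\boldsymbol\theta_0]'\Sigma_0[\mathbf T(H)-\boldsymbol\theta_0]\}^{1/2}/\sigma_0$$
over all $H=(1-\varepsilon)H_0+\varepsilon\tilde H$. Here $0<\varepsilon<1/2$ and $\Sigma_0$ is a positive definite scatter matrix of $G$. By equivariance we take $\alpha_0=0$, $\boldsymbol\theta_0=\mathbf 0$, $\sigma_0=1$ and $\Sigma_0=I$.

The error distribution is the same for all the configurations being compared. We always assume C1, and we assume C2 where stated.

**C1.** *The density $f$ of $u$ is even, continuous and strictly decreasing on $[0,\infty)$.*

**C2.** *The characteristic function of $u$ has no zeros.*

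Normal, Student, logistic and Laplace errors satisfy both conditions.

A *score* is an even function $\chi$ which is nondecreasing and right continuous on $[0,\infty)$, has finitely many jumps, and satisfies $\chi(0)=0$, $\chi(\infty)=1$ and $\int_0^\infty(1-\chi)<\infty$. The S-estimate with score $\chi$ minimizes over $(\alpha,\boldsymbol\theta)$ the scale
$$S(F)=\inf\{s>0:\ E_F\,\chi(r/s)\le 1/2\}\tag{1}$$
of the distribution $F$ of the absolute residuals $r$. All our S-estimates use the constant $1/2$, which gives breakdown point $1/2$ when hyperplanes have $G$-probability zero.

For $W$ independent of $u$, let $F_W$ be the distribution of $|u+W|$. In particular, $F_0$ is that of $|u|$. We use the following result of BZ (Theorem 1, with Lemma 6 and Corollary 1(b)). Suppose that $G$ is not concentrated on a hyperplane and that $J$ is the scale (1) or a $\tau$-scale as in Section 6. Then the estimate minimizing $J$ has maxbias
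$$\sup\big\{\|\boldsymbol\theta\|:\ J[(1-\varepsilon)F_{\alpha+\boldsymbol\theta'\mathbf x}+\varepsilon\delta_0]\le J[(1-\varepsilon)F_0+\varepsilon\delta_\infty]\ \text{ for some }\alpha\big\}.\tag{2}$$

Until Section 6, $\varepsilon$ is fixed. The scores $\chi(\cdot/s)$, $s>0$, all define the same estimate. Exactly one of them, denoted by $\rho$, satisfies
$$(1-\varepsilon)E\rho(u)+\varepsilon=1/2.\tag{3}$$
We therefore index the S-estimates by the convex set $\mathcal R$ of scores satisfying (3). For $\rho\in\mathcal R$ put
$$\kappa_\rho(z)=2(1-\varepsilon)\,[E\rho(u+z)-E\rho(u)].$$
This is the power function of the test $\rho$, rescaled to increase from $0$ to $1$ as $|z|$ goes from $0$ to $\infty$. By (3), the right side of the inequality in (2) equals 1. The maxbias is then
$$B(\rho,G)=\sup\{\|\boldsymbol\theta\|:\ E\kappa_\rho(\alpha+\boldsymbol\theta'\mathbf x)\le2\varepsilon\ \text{ for some }\alpha\}.\tag{4}$$

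Call $G$ *regular* if $\Pr(\alpha+\boldsymbol\theta'\mathbf x\ne0)>2\varepsilon$ for all $(\alpha,\boldsymbol\theta)\neq\mathbf 0$. If $G$ is not regular, (4) is infinite for every $\rho$. If $G$ is regular, the supremum is finite and attained (Lemma 1). A variable $W=\alpha+\boldsymbol\theta'\mathbf x$ attaining it is called *least favorable* for $\rho$.

## 3. The main result

The dichotomy holds near every estimate. By a *neighborhood* we mean a set
$$\mathcal U=\{\rho\in\mathcal R:\ \sup|\rho-\rho_0|<\eta\},\qquad\rho_0\in\mathcal R,\ \eta>0 .$$
The choice $\eta>1$ gives all of $\mathcal R$.

**THEOREM 1.** *Assume C1 and C2. Let $G_1$ and $G_2$ be regular configurations, possibly of different dimensions, and let $\mathcal U$ be a neighborhood. Exactly one of the following holds:*

(a) *The ratio $B(\rho,G_1)/B(\rho,G_2)$ is constant on $\mathcal U$.*

(b) *The set $\{(B(\rho,G_1),B(\rho,G_2)):\rho\in\mathcal U\}$ has nonempty interior in $\mathbb R^2$.*

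An open square contains $n$ points whose first and second coordinates are in any two prescribed orders. In case (b), therefore, every pair of rankings is realized by estimates in $\mathcal U$. It follows that a change of configuration which reverses no comparison in $\mathcal U$ must preserve the *ratio* of the maxbiases of every two estimates in $\mathcal U$.

REMARK. The result does not rely on irregular scores. If $\rho_0$ is continuously differentiable, Theorem 1 and the results of Section 4 hold, with the same proofs, for the continuously differentiable members of $\mathcal U$.

## 4. Gaussian and spherical regressors

### 4.1. When the Gaussian ranking survives

Let $G_N$ denote the standard normal configuration.

**COROLLARY 1.** *Assume C1 and C2, let $G$ be regular and let $\mathcal U$ be a neighborhood. Alternative* (a) *holds for $G$ and $G_N$ if and only if there is a variable $\alpha+\boldsymbol\theta'\mathbf x$, centered normal under $G$, which has a least favorable multiple for each $\rho\in\mathcal U$. In particular, if no $\boldsymbol\theta'\mathbf x$ with $\boldsymbol\theta\ne\mathbf 0$ is normal under $G$, then* (b) *holds in every neighborhood.*

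By Cramér's (1936) theorem, a sum of independent variables is normal only if every term is. The last assertion thus covers all the independent Student and chi-square configurations in Sections 5.1 and 5.2 of BZ. For each of them there are pairs of S-estimates, as close as we like to Tukey's, whose Gaussian order is reversed.

### 4.2. Several configurations

One might hope that a ranking confirmed under several configurations would be reliable. The next theorem shows that no finite number of such confirmations is enough.

**THEOREM 2.** *Assume C1 and C2. Let $G_1,\dots,G_m$ be regular spherical configurations whose one-dimensional marginals are unimodal. Suppose that no two of these marginals differ only by a scale factor. Then, for every neighborhood $\mathcal U$, the set*
$$\{(B(\rho,G_1),\dots,B(\rho,G_m)):\rho\in\mathcal U\}$$
*has nonempty interior in $\mathbb R^m$. Hence, given any $m$ orderings of $n$ objects, there are $n$ estimates in $\mathcal U$ which each $G_i$ ranks in the $i$th order.*

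For instance, there are two S-estimates such that the first is better under normal regressors and under multivariate Student regressors with $3,4,\dots,100$ degrees of freedom, with the single exception of 17 degrees of freedom, where the second is better.

## 5. Comparisons that hold for all regressors

We now fix the estimates and vary the configuration. Inverses of $\kappa_\rho$ are taken on $[0,\infty)$.

**THEOREM 3.** *Under C1, for all $\rho_1,\rho_2\in\mathcal R$,*
$$\sup_G\frac{B(\rho_1,G)}{B(\rho_2,G)}=\sup_{0<v<1}\frac{\kappa_{\rho_1}^{-1}(v)}{\kappa_{\rho_2}^{-1}(v)},\tag{5}$$
*where $G$ ranges over the regular configurations of all dimensions. The supremum is unchanged if $G$ is required to be univariate and symmetric, with finite moments of all orders. In particular, $B(\rho_1,G)\le B(\rho_2,G)$ for all $G$ if and only if $\kappa_{\rho_1}\ge\kappa_{\rho_2}$.*

For normal errors, the Neyman–Pearson argument gives a simple sufficient condition. Its consequence for the least median of squares (LMS) estimate of Rousseeuw (1984) is a counterpart, for arbitrary regressors, of the optimality of jump scores in Martin, Yohai and Zamar (1989).

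**COROLLARY 2.** *Let the errors be normal and let $\rho_1\neq\rho_2$ belong to $\mathcal R$. Suppose that, for some $c>0$, $\rho_1\le\rho_2$ on $[0,c)$ and $\rho_1\ge\rho_2$ on $(c,\infty)$. Then $B(\rho_1,G)<B(\rho_2,G)$ for every regular $G$. In particular, for every regular $G$:*

(a) *LMS has the smallest maxbias in $\mathcal R$.*

(b) *The maxbias of the S-estimate with score $\min\{|y|^a,1\}$ is strictly decreasing in $a>0$.*

The estimates in Section 5 of BZ are LMS and the cases $a=2$ and $a=1$. The proof of Corollary 2 also applies to regression through the origin, which they used. With normal errors, the stability they observed is therefore guaranteed by their choice of scores.

Without such a relation between the scores, a reversal can be of any size.

**COROLLARY 3.** *Let the errors be normal and let $\rho_2\in\mathcal R$ correspond to Huber's score $\min\{y^2,1\}$. There is $\rho_1\in\mathcal R$ with $B(\rho_1,G_N)<B(\rho_2,G_N)$ for which the supremum* (5) *is infinite.*

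## 6. Reversal of entire curves

The $\tau$-estimate of Yohai and Zamar (1988) minimizes
$$\tau^2(F)=S^2(F)\,E_F\,\chi_2(r/S(F)),$$
where $S$ is given by (1) with a score $\chi_1$. We assume:

**C3.** *The scores $\chi_1$ and $\chi_2$ are continuous and distinct, $\chi_2\le\chi_1$, and $\chi_2(y)/y^2$ is nonincreasing on $(0,\infty)$.*

The last requirement is the usual condition $2\chi_2(y)-y\chi_2'(y)\ge0$, written so as to allow the corner of Huber's score. It makes $s^2\chi_2(r/s)$ nondecreasing in $s$, so that $\tau$ is monotone in the stochastic order. Let $B_\tau(\varepsilon)$ and $B_S(\varepsilon)$ be the maxbias curves of the $\tau$-estimate and of the S-estimate with score $\chi_1$.

**THEOREM 4.** (a) *Assume C1 and C3. For every $p\geq 1$ and $M>1$ there is a scale mixture $G$ of centered spherical normal distributions on $\mathbb R^p$ such that*
$$M\,B_\tau(\varepsilon)\le B_S(\varepsilon)<\infty\qquad\text{for all }0<\varepsilon<1/2 .$$
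*If this is required only on a compact subinterval of $(0,1/2)$, a finite mixture suffices. For a single $\varepsilon$, two components suffice.*

(b) *Let $\chi_1(y)=\min\{y^2,1\}$ and $\chi_2(y)=\chi_1(y/2.72)$. If the errors and the regressors are normal, then $B_\tau(\varepsilon)>B_S(\varepsilon)$ for all $0<\varepsilon<1/2$.*

The scores in (b) satisfy C3 and give a Gaussian efficiency of about 95%. At the Gaussian model this efficiency costs some bias at every $\varepsilon$. Under the regressors of (a), the efficient estimate is also the less biased one, by the factor $M$. For a single $\varepsilon$ the configuration is a familiar one: a normal cloud, together with a fraction slightly below $2\varepsilon$ of good leverage points drawn from a much wider normal.

## 7. Concluding remarks

For S-estimates with breakdown point $1/2$, the invariance of a ranking has to be established for the particular estimates being compared. Theorem 1 shows that it holds for a whole neighborhood of estimates only when the maxbiases are proportional. Theorem 2 shows that it cannot be inferred from trials with finitely many configurations. Theorem 3 gives an exact check, which needs two functions of one variable and no integration over the regressors.

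Theorems 1 and 2 concern a fixed $\varepsilon$ and give no lower bound on the size of a reversal. Between two given configurations the reversals may be small. The large ones in Corollary 3 and Theorem 4 use regressors with widely separated scales. How large they can be under a shape restriction such as log-concavity remains open.

## APPENDIX

We identify a score $\rho$ with the probability measure $d\rho$ on $(0,\infty)$, which has finite mean. If $W$ has distribution $P$ and is independent of $u$, define for $s>0$
$$h(s)=2(1-\varepsilon)\Pr(|u|\le s)-1,$$
$$k_P(s)=2(1-\varepsilon)[\Pr(|u|\le s)-\Pr(|u+W|\le s)]-2\varepsilon .$$
A score $\rho$ belongs to $\mathcal R$ if and only if $\int h\,d\rho=0$, and then
$$\int k_P\,d\rho=E\kappa_\rho(W)-2\varepsilon.\tag{6}$$
The functions $h$ and $k_P$ are bounded and continuous, with limits
$$h(0+)=-1,\qquad h(\infty)=1-2\varepsilon,\qquad k_P(0+)=k_P(\infty)=-2\varepsilon.\tag{7}$$

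Put $D_\rho(P)=E[W\kappa_\rho'(W)]$. Neither $k_P$ nor $D_\rho(P)$ changes if $W$ is multiplied by an independent fair sign. Let $\Omega(\rho,G)$ be the set of distributions of the least favorable variables, symmetrized in this way.

**LEMMA 1.** *Assume C1 and let $G$ be regular.*

(a) *The function $\kappa_\rho$ is even and continuously differentiable, $\kappa_\rho'>0$ on $(0,\infty)$, and $\kappa_\rho(\infty)=1$. Both $\kappa_\rho'(z)$ and $z\kappa_\rho'(z)$ are bounded.*

(b) *Let $\rho$ range over the convex hull of finitely many members of $\mathcal R$. Then $B(\rho,G)$ is positive, finite, attained and continuous in $\rho$. The triples $(\rho,\alpha,\boldsymbol\theta)$ for which $\alpha+\boldsymbol\theta'\mathbf x$ is least favorable form a compact set. Moreover, $\int k_P\,d\rho=0$ for $P\in\Omega(\rho,G)$.*

(c) *For $\rho,\tilde\rho\in\mathcal R$,*
$$\frac{d}{da}\log B((1-a)\rho+a\tilde\rho,G)\Big|_{a=0+}=\max_{P\in\Omega(\rho,G)}\frac{-\int k_P\,d\tilde\rho}{D_\rho(P)}.\tag{8}$$

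PROOF. The value $\kappa_\rho(\infty)=1$ follows from (3). Differentiation under the integral gives
$$\kappa_\rho'(z)=2(1-\varepsilon)\int[f(s-z)-f(s+z)]\,d\rho(s),$$
which is bounded, continuous and positive for $z>0$. Also, for $z>0$,
$$zf(s-z)\le sf(0)+|z-s|f(z-s)\le sf(0)+1/2.$$
Since $d\rho$ has finite mean, this proves (a).

For a unit vector $w=(\alpha,\boldsymbol\theta)$, write $W_w=\alpha+\boldsymbol\theta'\mathbf x$. The function $E\kappa_\rho(tW_w)$ is jointly continuous in $(\rho,t,w)$ and affine in $\rho$. As $t$ runs over $(0,\infty)$, it increases from 0 to $\Pr(W_w\neq0)>2\varepsilon$. By (a), its derivative in $t$ is positive and jointly continuous. Hence it equals $2\varepsilon$ at a unique point $t(\rho,w)$, which is continuous in $(\rho,w)$, and
$$B(\rho,G)=\max_{\|w\|=1}t(\rho,w)\,\|\boldsymbol\theta\|.$$
The least favorable variables are the $t(\rho,w)W_w$ with $w$ a maximizer. This gives (b).

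Along the segment in (c), the implicit function theorem shows that $\partial\log t/\partial a$ exists and is continuous in $(a,w)$. By (6), its value at $a=0$ is $-\int k_P\,d\tilde\rho/D_\rho(P)$, where $P$ is the distribution of $t(\rho,w)W_w$. Under these continuity conditions, the right derivative of a maximum over a compact set is the largest derivative among the maximizers [Danskin (1967)]. This is (8). □

**LEMMA 2.** *Assume C1 and C2, and let $P_1,\dots,P_m$ be symmetric distributions. If $\sum c_ik_{P_i}=c\,h$ on $(0,\infty)$, then $\sum c_iP_i=0$.*

PROOF. By (7), $-2\varepsilon\sum c_i$ equals both $-c$ and $(1-2\varepsilon)c$. Thus $c=0$ and $\sum c_i=0$. It follows that $\sum c_i\Pr(|u+W_i|\le s)=0$ for all $s$, where $W_i\sim P_i$. By symmetry, the convolution of $\sum c_iP_i$ with $f$ vanishes. Now take Fourier transforms and use C2. □

We shall perturb scores as follows. Let $\rho\in\mathcal U$ be strictly increasing on $[0,\infty)$. Such scores exist: mix $\rho_0$ with a small amount of the member of $\mathcal R$ corresponding to $1-e^{-y^2}$. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(d\rho)$, and let $\Pi$ be the orthogonal projection onto $h^\perp$. Since $d\rho$ has full support, a continuous function of norm zero vanishes identically.

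A *direction* is a bounded continuous function $\psi$ orthogonal to $1$ and $h$. For small $|a|$, the measure $(1+a\psi)\,d\rho$ defines a strictly increasing score $\rho^{a\psi}\in\mathcal U$. If $\int k_P\,d\rho=0$, then $\Pi k_P$ is a direction and
$$\int k_P\,d\rho^{a\psi}=a\langle\Pi k_P,\psi\rangle.\tag{9}$$

**LEMMA 3.** *Under the assumptions of Theorem 1, let $\rho\in\mathcal U$ be strictly increasing. If some $P\in\Omega(\rho,G_1)$ is not a mixture of members of $\Omega(\rho,G_2)$, then alternative* (b) *holds.*

PROOF. We first find a direction which moves the two maxbiases in opposite ways. By Lemma 1(b), $\Omega(\rho,G_2)$ is weakly compact, and so is the convex set $\bar\Omega$ of its mixtures. The map $Q\mapsto k_Q$ is affine, and it is continuous into $L^2(d\rho)$ by bounded convergence. Therefore
$$\mathcal K=\{\Pi(\lambda k_Q-(1-\lambda)k_P):\ 0\le\lambda\le1,\ Q\in\bar\Omega\}$$
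is a compact convex set of directions. If it contained 0, Lemma 2 would give $\lambda Q=(1-\lambda)P$ and hence $P=Q$, contrary to the hypothesis. The element $\psi$ of $\mathcal K$ of smallest norm is thus nonzero, and it satisfies
$$\langle\Pi k_P,\psi\rangle\le-\langle\psi,\psi\rangle,\qquad\langle\Pi k_Q,\psi\rangle\ge\langle\psi,\psi\rangle\quad(Q\in\bar\Omega).$$
Let $\tilde\rho=\rho^{a_0\psi}$ with $a_0>0$ small. By (8) and (9), moving from $\rho$ towards $\tilde\rho$ gives $B(\cdot,G_1)$ a positive derivative and $B(\cdot,G_2)$ a negative one.

Next we find a perturbation which increases both. The family $\Omega(\rho,G_1)\cup\Omega(\rho,G_2)$ is tight. Hence $k_Q(s)\le-\varepsilon$ for all its members $Q$, whenever $s$ is small enough or large enough. We may take these two ranges so that $h$ is negative on the first and positive on the second. There is then a smooth $\rho^*\in\mathcal R$ whose measure is carried by them, so that $\int k_Q\,d\rho^*\le-\varepsilon$. Put
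$$\rho_{a,b}=(1-b)[(1-a)\rho+a\tilde\rho]+b\rho^*,\qquad\beta_i(a,b)=B(\rho_{a,b},G_i).$$
By the compactness in Lemma 1(b), there is $b_0\in(0,1)$ such that, for $0\le a,b\le b_0$, we have $\rho_{a,b}\in\mathcal U$ and $\int k_Q\,d\rho^*<0$ for all $Q\in\Omega(\rho_{a,b},G_i)$, $i=1,2$. On this square the $\beta_i$ are continuous and, by (8), have positive right derivatives in $b$. They are therefore strictly increasing in $b$.

Let $y_0=\beta_2(0,0)$. Choose $a_1\in(0,b_0]$ so small that
$$\beta_1(a_1,0)>\beta_1(0,0)\qquad\text{and}\qquad\beta_2(a,0)\le y_0<\beta_2(a,b_0)\quad(0\le a\le a_1).$$
Fix $z$ strictly between $\beta_1(0,0)$ and $\beta_1(a_1,0)$. For $y>y_0$ close to $y_0$, the equation $\beta_2(a,b)=y$ has a unique solution $b(a,y)\in(0,b_0)$, continuous in $a\in[0,a_1]$. Moreover, $b(0,y)\to0$ as $y\downarrow y_0$. For all $y$ in some interval $(y_0,y_1)$ we thus have
$$\beta_1(0,b(0,y))<z,\qquad\beta_1(a_1,b(a_1,y))\ge\beta_1(a_1,0).$$
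By the intermediate value theorem, the range of $(\beta_1,\beta_2)$ contains the rectangle $[z,\beta_1(a_1,0)]\times(y_0,y_1)$. □

PROOF OF THEOREM 1. A ray has empty interior, so (a) and (b) exclude each other. Suppose that (b) fails, and let $\rho\in\mathcal U$ be strictly increasing. By Lemma 3, every member of $\Omega(\rho,G_1)$ is a mixture of members of $\Omega(\rho,G_2)$. Exchanging $G_1$ and $G_2$ gives the converse.

The numerator and the denominator in (8) are affine in $P$, and the denominator is positive. The ratio at a mixture is therefore at most its supremum over the components. Consequently (8) takes the same value for $G_1$ and $G_2$, whatever $\tilde\rho$ is.

Now fix a strictly increasing $\rho\in\mathcal U$ and take any $\tilde\rho\in\mathcal U$. For $0\le a<1$, the score $\rho_a=(1-a)\rho+a\tilde\rho$ is a strictly increasing member of $\mathcal U$, so the preceding conclusion applies to it. Thus $\log[B(\rho_a,G_1)/B(\rho_a,G_2)]$ has right derivative zero on $[0,1)$. Being continuous on $[0,1]$, it is constant. This proves (a). □

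PROOF OF COROLLARY 1. Let $N$ be standard normal. For $\alpha\ne0$, $|\alpha+tN|$ is strictly stochastically larger than $|tN|$. Hence $t(\rho)=B(\rho,G_N)$ is the solution of $E\kappa_\rho(tN)=2\varepsilon$, and $\Omega(\rho,G_N)$ consists of $N(0,t(\rho)^2)$ alone. If the multiples of one centered normal variable are least favorable under $G$ throughout $\mathcal U$, then $B(\rho,G)$ is proportional to $t(\rho)$, which is (a).

Conversely, assume (a). Let $\rho\in\mathcal U$ be strictly increasing and let $W$ be least favorable for it under $G$. By Lemma 3, the symmetrized distribution $P$ of $W$ is $N(0,t(\rho)^2)$. For $\tilde\rho\in\mathcal U$, the variable $[t(\tilde\rho)/t(\rho)]W$ therefore meets the constraint in (4) with equality. By (a), it is least favorable for $\tilde\rho$. It remains to show that $W$ is symmetric.

Let $f_W$ be the density of $u+W$ and put $o(s)=f_W(s)-f_W(-s)$. This function is bounded and continuous, with $o(0+)=o(\infty)=0$. Suppose that $\tilde\rho\in\mathcal U$ satisfies $\int k_P\,d\tilde\rho=0$. Then $t(\tilde\rho)=t(\rho)$, so $W$ itself is least favorable for $\tilde\rho$. The function $c\mapsto E\kappa_{\tilde\rho}(W+c)$ is minimal at 0, since otherwise some $W+c$ could be dilated without violating the constraint in (4). Differentiating at 0 gives $\int o\,d\tilde\rho=0$. In particular, $\int o\,d\rho=0$.

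Let $\psi$ be the component of $o$ orthogonal to $h$ and $k_P$. It is a direction, and $\tilde\rho=\rho^{a\psi}$ satisfies $\int k_P\,d\tilde\rho=0$. Hence $0=\int o\,d\tilde\rho=a\langle\psi,\psi\rangle$, so $o$ is a linear combination of $h$ and $k_P$. By (7), both coefficients vanish. Thus $u+W$ is symmetric, and by C2 so is $W$. □

The next lemma excludes linear relations among three or more least favorable distributions.

**LEMMA 4.** *Let $\mu_1,\dots,\mu_m$ be nonzero finite measures on $\mathbb R$. There is a finite set $\Gamma$ such that the translates $\delta_{l_i}*\mu_i$ are linearly independent whenever $l_i-l_j\notin\Gamma$ for all $i\ne j$.*

PROOF. Let $\mathcal A$ be the ring of finitely supported signed measures under convolution. The Fourier transform of a nonzero $a\in\mathcal A$ has only isolated zeros. Hence $a*\mu\neq0$ for every nonzero finite signed measure $\mu$.

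Renumber so that $\mu_1,\dots,\mu_r$ is a maximal subfamily which is linearly independent over $\mathcal A$. For each $i$, some nonzero $a_i\in\mathcal A$ puts $a_i*\mu_i$ in the $\mathcal A$-span of this subfamily. With $a=a_1*\dots*a_m\ne0$ we can write
$$a*\mu_i=\sum_{k\le r}a_{ik}*\mu_k,\qquad a_{ik}\in\mathcal A .$$
For each $i$ some $a_{ik}$ is nonzero, because $a*\mu_i\neq0$. Let $E$ be the union of the supports of the $a_{ik}$, and let $\Gamma=E-E$.

Suppose that $\sum c_i\delta_{l_i}*\mu_i=0$. Convolving with $a$ and using independence over $\mathcal A$, we get $\sum_ic_i\delta_{l_i}*a_{ik}=0$ for every $k$. If no difference $l_i-l_j$, $i\neq j$, lies in $\Gamma$, the terms of this sum have disjoint supports. Then $c_ia_{ik}=0$ for all $i$ and $k$, so every $c_i$ is zero. □

PROOF OF THEOREM 2. Let $X_i$ have the marginal distribution of $G_i$. By symmetry and unimodality, $|\alpha+tX_i|$ is stochastically smallest at $\alpha=0$. Thus $t_i=B(\rho,G_i)$ is the solution of $E\kappa_\rho(t_iX_i)=2\varepsilon$.

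For a strictly increasing $\rho\in\mathcal U$, let $P_i$ be the distribution of $t_iX_i$, and define the directions
$$e_i=-\Pi k_{P_i}/D_\rho(P_i).$$
Take any directions $\psi_1,\dots,\psi_n$. By (9) and the implicit function theorem, $\log B(\rho^{\sum a_j\psi_j},G_i)$ is continuously differentiable near $a=0$, and its partial derivatives at 0 are $\langle e_i,\psi_j\rangle$. By Lemma 2, a subfamily of the $e_i$ is linearly independent whenever the corresponding $P_i$ are.

By hypothesis the $P_i$ are distinct, and two distinct probability measures are linearly independent. Hence $e_i\ne e_j$ for $i\ne j$. We can therefore choose $\psi$ in the span of the $e_i$ with $\langle e_i-e_j,\psi\rangle\ne0$ for all $i\neq j$. Along $\rho^{a\psi}$, every difference $\log t_i-\log t_j$ is then strictly monotone for small $|a|$.

Apply Lemma 4 to the measures $\mu_i(\cdot)=\Pr(X_i\neq0,\ \log|X_i|\in\cdot)$, which do not depend on $\rho$. For all but finitely many small $a$, none of the differences $\log t_i-\log t_j$ lies in $\Gamma$. Replace $\rho$ by such a $\rho^{a\psi}$, and recompute $P_i$, $e_i$ and the inner product. The $P_i$ are now linearly independent, and so are the $e_i$. With $\psi_j=e_j$, the Jacobian $(\langle e_i,e_j\rangle)$ is nonsingular. The inverse function theorem completes the proof. □

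PROOF OF THEOREM 3. Write $\kappa_j=\kappa_{\rho_j}$, and let $C$ be the right side of (5). If $C<\infty$, then $\kappa_2(z/C)\le\kappa_1(z)$ for all $z$. So if $W$ satisfies the constraint in (4) for $\rho_1$, then $W/C$ satisfies it for $\rho_2$. This gives $B(\rho_1,G)\le C\,B(\rho_2,G)$.

For the reverse inequality, fix $v\in(0,1)$ and $\eta>0$, and let $z_j=\kappa_j^{-1}(v)$. Choose $\pi>0$ so small that
$$q=2\varepsilon-\pi v>0\qquad\text{and}\qquad(1-2\varepsilon-\pi)\kappa_2(\eta)\ge\pi.$$
Consider the univariate configuration
$$G=(1-\pi-q)\delta_0+\tfrac\pi2(\delta_{-1}+\delta_1)+q\,N(0,L^2).$$
All its atoms have mass less than $1-2\varepsilon$, so it is regular. It need not be standardized, because rescaling does not affect the ratio of the maxbiases. Since $E\kappa_1(z_1x)\le\pi v+q=2\varepsilon$, we have $B(\rho_1,G)\ge z_1$.

Now let $|\theta|\ge z_2+2\eta$ and consider $E\kappa_2(\alpha+\theta x)$. If $|\alpha|\le\eta$, the atoms at $\pm1$ contribute at least $\pi\kappa_2(z_2+\eta)$. If $|\alpha|>\eta$, the atom at 0 contributes at least $\pi$. In both cases the atoms contribute at least $\pi\kappa_2(z_2+\eta)>\pi v$. The contribution of the normal component tends to $q$ as $L\to\infty$, uniformly in these $(\alpha,\theta)$. For large $L$ the total exceeds $2\varepsilon$, and so $B(\rho_2,G)\le z_2+2\eta$. Since $v$ and $\eta$ are arbitrary, (5) follows. □

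PROOF OF COROLLARY 2. We may take $u$ standard normal. By (3), $E(\rho_1-\rho_2)(u)=0$. Hence, for $z\ne0$,
$$\kappa_{\rho_1}(z)-\kappa_{\rho_2}(z)=2(1-\varepsilon)e^{-z^2/2}\,E\big\{(\rho_1-\rho_2)(u)\,[\cosh(zu)-\cosh(zc)]\big\}>0 .$$
A least favorable $W$ for $\rho_1$ thus satisfies $E\kappa_{\rho_2}(W)<2\varepsilon$, and so does a slightly larger multiple of $W$. This proves the strict inequality.

A jump from 0 to 1 at $c$ satisfies the hypothesis against every other score, which gives (a). If $a_1>a_2$, the function $(y/c_1)^{a_1}$ crosses $(y/c_2)^{a_2}$ exactly once on $(0,\infty)$, from below. Truncation at 1 preserves the weak inequalities on either side, which gives (b). □

PROOF OF COROLLARY 3. Let $\rho_J$ and $\rho_C$ be the members of $\mathcal R$ corresponding to LMS and to $y^2/(1+y^2)$, and put $\rho_1=(1-a)\rho_J+a\rho_C$. By Corollary 2 and Lemma 1(b), $B(\rho_1,G_N)<B(\rho_2,G_N)$ for small $a>0$.

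We have $1-\kappa_\rho(z)=2(1-\varepsilon)E[1-\rho(u+z)]$. For large $z$, this is at least a constant times $z^{-2}$ when $\rho=\rho_1$, and at most $e^{-z^2/4}$ when $\rho=\rho_2$. The ratio on the right side of (5) therefore tends to infinity as $v\to1$. □

PROOF OF THEOREM 4(a). Let $c(\varepsilon)=\tau[(1-\varepsilon)F_0+\varepsilon\delta_\infty]$. For $0<q<1$ and $0<L\le\infty$, put
$$\Lambda(\varepsilon,q,L)=(1-\varepsilon)[(1-q)F_0+qF_L]+\varepsilon\delta_0,$$
where $F_\infty=\delta_\infty$. Let $s$ be the S-scale of $(1-\varepsilon)F_0+\varepsilon\delta_\infty$, and set
$$A_j=(1-\varepsilon)E\chi_j(u/s)+\varepsilon,\qquad j=1,2 .$$
Then $A_1=1/2$ and $c^2(\varepsilon)=s^2A_2$, and C3 gives $A_2<1/2$. The mean of $\chi_j(r/s)$ under $\Lambda(\varepsilon,2\varepsilon,\infty)$ is
$$(1-2\varepsilon)(A_j-\varepsilon)+2\varepsilon(1-\varepsilon)=A_j+\varepsilon(1-2A_j).$$
The case $j=1$ shows that this distribution also has S-scale $s$. The case $j=2$ then gives
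$$\tau[\Lambda(\varepsilon,2\varepsilon,\infty)]>c(\varepsilon).\tag{10}$$

The mean of $\chi_j(r/s)$ under $\Lambda(\varepsilon,q,L)$ is jointly continuous in $(\varepsilon,q,L,s)$, including at $L=\infty$, and strictly decreasing in $s$. Hence $\tau[\Lambda]$ is continuous near $(\varepsilon,2\varepsilon,\infty)$. Let $\kappa^\varepsilon$ denote the function $\kappa_\rho$ for the rescaling of $\chi_1$ that satisfies (3). By the same argument, $c(\varepsilon)$ and $\kappa^\varepsilon(z)$ are continuous in $\varepsilon$.

Fix $\varepsilon_0\in(0,1/2)$. By (10) we can choose $L<\infty$, $\ell>0$ and
$$\max\{\varepsilon_0,\,3\varepsilon_0-1/2\}<q<q_1<q_2<2\varepsilon_0\tag{11}$$
such that
$$\tau[\Lambda(\varepsilon,q,L)]>c(\varepsilon)\qquad\text{and}\qquad q_2+\kappa^\varepsilon(\ell)<2\varepsilon\tag{12}$$
at $\varepsilon=\varepsilon_0$. By continuity, (12) holds on an open interval $I(\varepsilon_0)$ containing $\varepsilon_0$. With $N$ standard normal, choose $K>1$ so large that
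$$q_1\Pr(|N|\ge L/K)\ge q,\qquad q_1+\Pr(|N|>\ell K/M)\le q_2 .$$

Let $\mathbf x=R\,\mathbf N$, where $\mathbf N$ is standard normal in $\mathbb R^p$ and $R>0$ is independent of it. The scatter matrix is then a multiple of $I$ and cancels from $B_S/B_\tau$. Suppose that, for some $t>0$,
$$\Pr(tR\ge K)=q_1,\qquad\Pr(tR\le1/K)=1-q_1,\tag{13}$$
and let $\varepsilon\in I(\varepsilon_0)$.

If $\|\boldsymbol\theta\|\ge t$, then $\Pr(|\alpha+\boldsymbol\theta'\mathbf x|\ge L)\ge\Pr(tR|N|\ge L)\ge q$ for every $\alpha$. Since $F_z$ increases stochastically with $|z|$, the distribution $F_{\alpha+\boldsymbol\theta'\mathbf x}$ dominates $(1-q)F_0+qF_L$. By (2), (12) and the monotonicity of $\tau$, we get $B_\tau(\varepsilon)\le t$.

If $\|\boldsymbol\theta\|=Mt$, then $\Pr(|\boldsymbol\theta'\mathbf x|>\ell)\le q_2$, and (12) gives $E\kappa^\varepsilon(\boldsymbol\theta'\mathbf x)<2\varepsilon$. By (4), $B_S(\varepsilon)\ge Mt$. Thus (13) implies $B_S\ge MB_\tau$ throughout $I(\varepsilon_0)$.

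Finally, cover $(0,1/2)$ by intervals $I(\varepsilon_n)$ such that the points $\varepsilon_n$ accumulate only at $0$ and $1/2$. This is done by taking finite subcovers of consecutive compact subintervals. By (11), the corresponding levels $q_{1,n}$ accumulate only at 0 and 1. Hence there is a positive nonincreasing step function $Q$ on $(0,1)$ which drops by a factor of at least $K_n^2$ at each $q_{1,n}$. Let $R=Q(U)$ with $U$ uniform on $(0,1)$. Then (13) holds for every $n$, with $t=1/[K_nQ(q_{1,n}+)]$.

The resulting $G$ gives probability zero to hyperplanes, so $B_S$ is finite. A compact range of $\varepsilon$ needs only finitely many steps, and a single $\varepsilon$ needs one. □

PROOF OF THEOREM 4(b). Take $u$ standard normal and let $\gamma=2.72$. Put
$$\nu(c)=E\,u^2\mathbf 1\{|u|\le c\}=2\Phi(c)-1-2c\varphi(c),$$
$$g(c)=E\chi_1(u/c)=2[1-\Phi(c)]+\nu(c)/c^2,\qquad\bar g(v)=g(\gamma g^{-1}(v)).$$
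With $v=1/[2(1-\varepsilon)]$, Theorem 3 of BZ reads
$$\frac{1+B_\tau^2(\varepsilon)}{1+B_S^2(\varepsilon)}=\frac{\bar g(1-v)+2v-1}{\bar g(v)} .$$
We must therefore show that
$$\bar g(v)-\bar g(1-v)<2v-1\qquad(1/2<v<1).\tag{14}$$

Since $g'(c)=-2\nu(c)/c^3$, we have $\bar g'(v)=\nu(\gamma c)/[\gamma^2\nu(c)]$ at $c=g^{-1}(v)$. The function $\nu(e^y)=\int_{-\infty}^y2e^{3x}\varphi(e^x)\,dx$ is log-concave, because its integrand is. Hence $\nu(\gamma c)/\nu(c)$ is nonincreasing in $c$. As $g$ is decreasing, $\bar g$ is convex. Also, $\bar g(1-)=1$.

Let $v_1=g(0.5)$. To three decimals,
$$g^{-1}(1/2)=1.041,\quad\bar g(1/2)=0.124,\quad\bar g'(1/2)=0.589,\quad v_1=0.741,\quad\bar g(v_1)=g(1.36)=0.388 .$$
The chord of $\bar g$ over $[1/2,v_1]$ thus has slope less than $1.2$. For $1/2<v\le v_1$, convexity gives
$$\bar g(v)-\bar g(1-v)\le(1.2+0.6)(v-1/2)<2v-1 .$$
On $[v_1,1)$, the convex function $\bar g(v)-(2v-1)$ is negative at $v_1$ and tends to 0 at 1, so it is negative throughout. Since $\bar g\ge0$, (14) follows. □

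## REFERENCES

ANDO, M. and KIMURA, M. (2015). The maximum asymptotic bias of robust regression estimates over $(c,\gamma)$-contamination neighborhoods. Technical Report NANZAN-TR-2014-01, Nanzan Academic Society.

BERRENDERO, J. R., MENDES, B. V. M. and TYLER, D. E. (2007). On the maximum bias functions of MM-estimates and constrained M-estimates of regression. *Ann. Statist.* **35** 13–40.

BERRENDERO, J. R. and ZAMAR, R. H. (2001). Maximum bias curves for robust regression with non-elliptical regressors. *Ann. Statist.* **29** 224–251.

CRAMÉR, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.* **41** 405–414.

DANSKIN, J. M. (1967). *The Theory of Max-Min.* Springer, New York.

HODGES, J. L. and LEHMANN, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.* **27** 324–335.

HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

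MARTIN, R. D., YOHAI, V. J. and ZAMAR, R. H. (1989). Min-max bias robust regression. *Ann. Statist.* **17** 1608–1630.

ROUSSEEUW, P. J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.* **79** 871–880.

ROUSSEEUW, P. J. and YOHAI, V. J. (1984). Robust regression by means of S-estimators. *Robust and Nonlinear Time Series Analysis. Lecture Notes in Statist.* **26** 256–272. Springer, New York.

SAARI, D. G. (1989). A dictionary for voting paradoxes. *J. Econom. Theory* **48** 443–475.

YOHAI, V. J. and ZAMAR, R. H. (1988). High breakdown point estimates of regression by means of the minimization of an efficient scale. *J. Amer. Statist. Assoc.* **83** 406–413.

YOHAI, V. J. and ZAMAR, R. H. (1993). A minimax-bias property of the least $\alpha$-quantile estimates. *Ann. Statist.* **21** 1824–1842.
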